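# Convex Polynomial Potentials Are Automatically Well Conditioned for Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a convex polynomial of fixed degree on $\mathbb R^d$, and choose linear coordinates in which $\mu^*\propto e^{-V}$ has identity covariance. We prove that, whatever the coefficients of $V$, its Hessian has norm $d^{o(1)}$ around typical samples and $\mu^*$ satisfies a logarithmic Sobolev inequality with constant $d^{o(1)}$. Thus usable forms of smoothness and strong convexity, the standard hypotheses of Langevin Monte Carlo, hold automatically. As a consequence, the Inexact Proximal Langevin Algorithm reaches Wasserstein accuracy $\varepsilon$ from a cold start in $(\sqrt d/\varepsilon)^{1+o(1)}$ iterations, as it does for a Gaussian target. Suitable coordinates can be found with $d^{1+o(1)}$ iterations, up to logarithms of the initial conditioning.

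## 1 Introduction

Sampling from a density known up to normalization is a basic task in Bayesian statistics, inverse problems and statistical physics. Given a convex potential $V\colon\mathbb R^d\to\mathbb R$, the target is
$$\mu^*(x)=\frac{e^{-V(x)}}{\int e^{-V(y)}\,\mathrm dy}.$$
Langevin Monte Carlo (LMC) approximates it by discretizing the diffusion
$$\mathrm d\bar X_s=-\nabla V(\bar X_s)\,\mathrm ds+\sqrt2\,\mathrm dB_s. \tag{1}$$

The case $\lambda\,\mathsf{Id}\preceq\nabla^2V\preceq L\,\mathsf{Id}$ is well understood. The explicit scheme needs about $(L/\lambda)\sqrt d/\varepsilon$ steps (Pedrotti and Whalley 2026). For $L/\lambda\le2$, more elaborate algorithms need only $d^{o(1)}$ queries (OpenAI 2026a).

No polynomial of degree above two has a bounded Hessian, and for such potentials the explicit scheme is unstable (Roberts and Tweedie 1996). It can be tamed (Brosse et al. 2019) or made implicit. Benko et al. (2025) introduced the Inexact Proximal Langevin Algorithm (IPLA) and bounded its iteration count by $d^{q/2}\mathcal O(\varepsilon^{-2})$ for potentials that grow with power $q$ and are strongly convex in the tails.

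These results take constants of growth and convexity as inputs. The same is true of analyses based on the Fisher information (Salim and Richtárik 2020) or on average smoothness (Dalalyan and Karagulyan 2026). For a general convex polynomial these constants can be arbitrarily bad.

The alternative is to treat $\mu^*$ as an arbitrary log-concave measure. After normalizing the covariance, one then pays $\widetilde{\mathcal O}(d^2)$ evaluations of $V$ from a warm start (Kook and Vempala 2026). This theory must allow for curved hard walls, which no linear map can smooth out.

We ask which of these two regimes convex polynomials belong to. Can large coefficients imitate a curved wall, or is all ill-conditioning an effect of the coordinates?

## 2 Our Contribution

We show that ill-conditioning is an effect of the coordinates, up to a factor $\exp(C\sqrt{\log d\log\log d})$ in which $C$ depends only on the degree. Let $\Sigma$ be the covariance of $X\sim\mu^*$. Theorem 5.2 gives
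$$\nabla^2V(X)\preceq d^{o(1)}\Sigma^{-1}\ \text{ with high probability},\qquad \operatorname{Ent}_{\mu^*}(f^2)\le d^{o(1)}\!\int\nabla f^\top\Sigma\nabla f\,\mathrm d\mu^*.$$
It also reverses the Cramér–Rao inequality: the mean Hessian equals $\Sigma^{-1}$ up to the same factor.

We know of no earlier bounds of this kind. The Kannan–Lovász–Simonovits theorem (see Bizeul, Klartag and Lehec 2026) gives a Poincaré inequality, but both displayed estimates fail for general log-concave measures. The logarithmic Sobolev inequality of OpenAI (2026b) requires a sub-Gaussian constant as input.

We then prove that in normalized coordinates IPLA needs $(\sqrt d/\varepsilon)^{1+o(1)}$ iterations (Theorem 5.3 and Corollary 5.4). The exponent $q/2$ becomes $1/2$ for every degree, and the coefficients disappear from the bound. Neither strong convexity nor a warm start is assumed. Corollary 5.5 shows that IPLA can find the coordinates itself.

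The proof compares the cost of a displacement $\theta$ at a point $X\sim\mu^*$ with its cost at an independent point. A transport inequality shows that these costs are comparable when $\theta$ carries little information about $X$. A general $\theta$ is split into a part carrying little information and a residual. After rescaling, the residual poses the same problem at a higher level of information. This gives a recursion that ends after about $\sqrt{\log d/\log\log d}$ steps.

Several ingredients are borrowed:

- Lemma A.1 is a form of the engulfing property from Monge–Ampère theory (Gutiérrez and Huang 2000).
- Decomposing a law through a Gaussian channel follows El Alaoui and Montanari (2022).
- Lemma A.5 adapts the Gaussian comparison of Bizeul and Klartag (2025), which rests on stochastic localization (Eldan 2013).
- The cancellation of local errors along the stationary diffusion is the idea of Pedrotti and Whalley (2026). We implement it with the decomposition of Lyons and Zheng (1988).

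## 3 Description of our setting

We write $\operatorname{KL}$ for the Kullback–Leibler divergence and $W_2$ for the 2-Wasserstein distance. The conditional mutual information is
$$I(X;U|Y)=\mathbb E\operatorname{KL}\big(\mathrm{Law}(X|Y,U)\,\big|\,\mathrm{Law}(X|Y)\big).$$
For a random vector, $\|\cdot\|_p$ denotes the $L^p$ norm. A measure is *isotropic* if it is centered and has covariance $\mathsf{Id}$.

The cost of a displacement $y$ at the point $x$ is the Bregman divergence
$$D(x,y):=V(x+y)-V(x)-\nabla V(x)\cdot y .$$
It is nonnegative and convex in $y$. We make one assumption.

**(D)** The potential $V\in C^2(\mathbb R^d)$ is convex, $e^{-V}$ is integrable, and for some $q\ge2$ and $A\ge1$,
$$D(x,sy)\le A\max\{s^2,|s|^q\}\,D(x,y)\qquad\text{for all }x,y\in\mathbb R^d,\ s\in\mathbb R. \tag{2}$$

We add three comments.

1. *Every convex polynomial of degree at most $q$ satisfies (2) with $A=A(q)$.* Indeed, $s\mapsto D(x,sy)$ is a polynomial divisible by $s^2$, and it maps $[0,1]$ into $[0,D(x,y)]$. Hence its coefficients are bounded in absolute value by $C(q)D(x,y)$.
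2. Inequality (2) is preserved, with the same constants, by sums, positive multiples and affine substitutions. It holds for $|x|^p$ with real $p\ge2$, because there $D(x,y)$ is comparable to $(|x|+|y|)^{p-2}|y|^2$.
3. Assumption (D) is not implied by that of Benko et al. (2025). It is an affinely invariant condition of polynomial growth, and it involves no scale.

The constants $C,c>0$, and those hidden in $\lesssim$, depend only on $(q,A)$ and may change from line to line. For $N\ge16$ we put
$$K(N):=\exp\sqrt{\log N\,\log\log N},\qquad K_d:=K(d+15).$$
Note that $K(N)=N^{o(1)}$ and $K(N)\ge\max\{5,\log N\}$. Powers of $K(N)$ therefore absorb constants and logarithms.

## 4 Inexact Proximal Langevin Algorithm

Let $\operatorname{prox}_V^\tau(x):=\arg\min_y\{V(y)+|y-x|^2/(2\tau)\}$. We use the algorithm of Benko et al. (2025) without modification.

**Algorithm 1 (IPLA).** Draw $X_0\sim\varrho_0$. For $k=0,1,\dots$:

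1. Compute $\operatorname{prox}_V^\tau(X_k)$ up to an error $\Theta_k$ with $|\Theta_k|\le\delta$.
2. Set $X_{k+1}=\operatorname{prox}_V^\tau(X_k)+\Theta_k+Z_{k+1}$, where $Z_{k+1}\sim\mathcal N(0,2\tau\,\mathsf{Id})$ is independent of everything generated earlier.

The errors may be random and may depend on the past. We denote the law of $X_k$ by $\varrho_k$ and assume that $\varrho_0$ has a finite second moment. Complexity is measured in iterations, each of which is one approximate strongly convex minimization.

## 5 Theoretical results

We begin with the inequality behind all our results. Let $X\sim\mu^*$. We call $Y$ an *observation of $X$ of precision $t>0$* if $\sqrt t\,(Y-X)$ is a standard Gaussian vector independent of $X$. A constant $Y$ counts as an observation of precision $0$. In both cases the conditional law of $X$ is
$$\mu_Y\propto e^{-V(x)-t|x-Y|^2/2}.$$
We define the averaged costs
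$$\bar D(y):=\int D(x,y)\,\mu^*(\mathrm dx),\qquad \bar D_Y(y):=\int D(x,y)\,\mu_Y(\mathrm dx).$$

**Proposition 5.1.** *Assume (D), let $\mu^*$ be isotropic, and let $N\ge d+15$. Let $Y$ be an observation of $X\sim\mu^*$, and let $\theta,w$ be any random vectors on the same probability space. Put*
$$\mathcal R:=I(X;w|Y)+K(N)^C\big(\mathbb E|\theta-w|^2+N^{-2}\big).$$
*Then*
$$\mathbb E D(X,\theta)\lesssim\mathbb E\bar D_Y(\theta)+\mathcal R,\qquad \mathbb E\bar D_Y(\theta)\lesssim\mathbb ED(X,\theta)+\mathcal R .$$
*Moreover, $\bar D(v)\le K(N)^C$ whenever $|v|\le1$.*

The proof is given in Appendix B. Our main theorem follows from it.

**Theorem 5.2 (Automatic conditioning).** *Assume (D), and let $X\sim\mu^*$ have covariance $\Sigma$.*

*(i) For every $s\ge0$, with probability at least $1-e^{-s}$,*
$$\nabla^2V(X+y)\preceq(K_d^C+Cs)\,\Sigma^{-1}\quad\text{for all $y$ with }y^\top\Sigma^{-1}y\le1 .$$

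*(ii) We have $\Sigma^{-1}\preceq\mathbb E\nabla^2V(X)\preceq K_d^C\,\Sigma^{-1}$.*

*(iii) For all smooth compactly supported $f$,*
$$\operatorname{Ent}_{\mu^*}(f^2)\le K_d^C\int\nabla f^\top\Sigma\nabla f\,\mathrm d\mu^*.$$

*Proof of (i) and (ii).* By affine invariance we may assume that $\mu^*$ is isotropic. Put
$$G(x):=\max_{|y|\le1}D(x,y),$$
and let $\theta$ be a measurable maximizer at $X$. Proposition 5.1 with constant $Y$ and $w=0$ gives $\mathbb EG(X)\le K_d^C$. By Lemma A.1, $\|\nabla^2V(x+y)\|\lesssim G(x)$ for $|y|\le1$. Now (i) follows from the tail bound in Lemma A.2, and the upper bound in (ii) follows by taking expectations. The lower bound in (ii) is the Cramér–Rao inequality. ∎

Part (iii) is proved in Appendix B, as is the next theorem.

**Theorem 5.3 (Wasserstein error bound).** *Assume (D) and $\mathsf{Id}\preceq\Sigma\preceq\kappa\,\mathsf{Id}$. Let $\tau\le d^{-1/2}$ and $\delta\le\sqrt d\,\tau^2$, and put $\Lambda:=\kappa K(\tau^{-2}+15)$. Then for all $k$,*
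$$W_2(\varrho_k,\mu^*)\le Ce^{-k\tau/\Lambda^C}\,W_2(\varrho_0,\mu^*)+\Lambda^C\sqrt d\,\tau .$$

**Corollary 5.4.** *Assume (D) and $\mathsf{Id}\preceq\Sigma\preceq\kappa\,\mathsf{Id}$. For $\varepsilon\in(0,1]$ put $\Lambda_\varepsilon:=\kappa K(16d/\varepsilon)$. Take $\tau=\Lambda_\varepsilon^{-C_0}\varepsilon/\sqrt d$ with $C_0=C_0(q,A)$ large, and $\delta\le\sqrt d\,\tau^2$. Then $W_2(\varrho_k,\mu^*)\le\varepsilon$ for all*
$$k\ge\Lambda_\varepsilon^C\,\frac{\sqrt d}{\varepsilon}\,\log\big(2+W_2(\varrho_0,\mu^*)\big).$$

*Proof.* We have $K(ab)\le K(a)K(b)$ for $a,b\ge16$, so $\Lambda\le\Lambda_\varepsilon^2K(\Lambda_\varepsilon^{2C_0})$. Since $K(b)=b^{o(1)}$, the second term in Theorem 5.3 is at most $\varepsilon/2$ for large $C_0$. The first term is at most $\varepsilon/2$ for the stated $k$. ∎

The rate is sharp for IPLA, apart from the factor $\Lambda_\varepsilon^C$. For $V=|x|^2/2$ the limiting covariance is $2(1+\tau)^2(2+\tau)^{-1}\mathsf{Id}$, so the bias has order $\sqrt d\,\tau$. The mean decays as $(1+\tau)^{-k}$.

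The coordinates need not be known in advance. The following result is also proved in Appendix B.

**Corollary 5.5 (Finding the coordinates).** *Let $V$ be a convex polynomial of degree at most $q$, with $e^{-V}$ integrable and minimum at $0$. Suppose that $\chi^{-1}\mathsf{Id}\preceq\Sigma\preceq\chi\,\mathsf{Id}$ for a known $\chi\ge2$. With probability at least $0.99$ one can compute a matrix $H$ such that*
$$K_d^{-C}\Sigma^{-1}\preceq H\preceq K_d^C\Sigma^{-1}.$$
*This takes $\sqrt d\,K_d^C\log^2\chi$ Hessian evaluations and $d\,K_d^C\log^2\chi$ iterations of IPLA, applied in suitable linear coordinates to potentials $V+s|\cdot|^2/2$.*

In the coordinates given by a multiple of $H^{1/2}$, Corollary 5.4 applies with $\kappa=d^{o(1)}$.

## 6 Examples

### Example 1: Regression with Light Tails

Let $V(x)=\sum_{i\le m}|a_i\cdot x-b_i|^p$ with $p\ge2$, where the $a_i$ span $\mathbb R^d$. The constants in Theorems 5.2 and 5.3 depend only on $p$. They are uniform in the design, the responses and the number of data points.

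### Example 2: Ginzburg–Landau Model

Let $V(x)=\sum_i(\alpha_ix_i^2+\beta_ix_i^4)+\sum_{i,j}\gamma_{ij}(x_i-x_j)^2$ with $\alpha_i,\gamma_{ij}\ge0$ and $\beta_i>0$. Here all constants are universal. The double-well regime $\alpha_i<0$ is not covered.

For $V=\sum_ix_i^4$, the matrix $\Sigma$ is a fixed multiple of $\mathsf{Id}$. The largest eigenvalue of $\nabla^2V(X)$ has order $\sqrt{\log d}$, so Theorem 5.2(i) cannot be dimension-free. The smallest has order $d^{-2}$, so part (iii) does not come from pointwise curvature.

### Example 3: Necessity of the Assumptions

For the nonconvex quartic $\lambda(|x|^2-d)^2$, we have $\Sigma\to\mathsf{Id}$ and $\mathbb E\Delta V(X)\to\infty$ as $\lambda\to\infty$. For the convex polynomials $|x|^{2k}$, the covariance converges to that of the unit ball as $k\to\infty$, and again $\mathbb E\Delta V(X)\to\infty$. Hence neither convexity nor the bound on the degree can be dropped.

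### Conclusion

After a linear change of variables, every convex polynomial potential of fixed degree is as easy for IPLA as a quadratic one, up to a subpolynomial factor. We do not know whether $K_d^C$ can be replaced by a power of $\log d$.

# Appendix

## A Auxiliary results

We use four known facts about a probability measure $\rho\propto e^{-U}$ with $U\in C^2(\mathbb R^d)$ convex. Here $D_U$ denotes the Bregman divergence of $U$.

**(T)** For every probability measure $\nu$ there is a coupling of $X\sim\rho$ and $X'\sim\nu$ with $\mathbb ED_U(X,X'-X)\le\operatorname{KL}(\nu|\rho)$ (Bobkov and Ledoux 2000; Cordero-Erausquin 2017, Proposition 1). Optimal couplings can be chosen measurably in the marginals (Villani 2009, Corollary 5.22).

**(CR)** The Cramér–Rao inequality holds: $\int\nabla^2U\,\mathrm d\rho=\int\nabla U\nabla U^\top\mathrm d\rho\succeq\operatorname{Cov}(\rho)^{-1}$.

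**(P)** The Poincaré constant of $\rho$ is at most $C\log(d+1)\|\operatorname{Cov}(\rho)\|$ (Klartag 2023).

**(M)** Suppose that $\rho(\operatorname{dist}(\cdot,S)\ge s)\le e^{-s^2/\alpha}$ for all $s>0$ and all Borel $S$ with $\rho(S)\ge\frac12$. Then $\operatorname{Ent}_\rho(f^2)\le C\alpha\int|\nabla f|^2\mathrm d\rho$ (Milman 2010).

Assumption (D) is in force throughout, and probability spaces are enlarged when needed.

**Lemma A.1.** *For all $x,y,z$,*
$$y^\top\nabla^2V(x)y\le2AD(x,y),\qquad D(x,y\pm z)\lesssim D(x,y)+D(x,z), \tag{3}$$
$$D(x+z,y)\lesssim D(x,y)+D(x,z),\qquad D(x,y)\lesssim D(x+z,y)+D(x,z). \tag{4}$$
*Moreover,*
$$\|\nabla^2V(x)\|\le2AG(x),\quad G(x+z)\lesssim G(x)+D(x,z),\quad D(x,y)\le AG(x)\max\{|y|^2,|y|^q\}. \tag{5}$$

*Proof.* For the first bound in (3), divide (2) by $s^2$ and let $s\to0$. For the second, apply (2) to the convexity bound $2D(x,y\pm z)\le D(x,2y)+D(x,\pm2z)$.

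Next,
$$D(x+z,y)+D(x+z,-y)=D(x,z+y)+D(x,z-y)-2D(x,z),$$
which gives the first bound in (4). In particular $D(x+z,-z)\lesssim D(x,z)$. Using the first bound with $(x+z,-z)$ in place of $(x,z)$ now gives the second. Finally, (5) follows from (2)–(4). ∎

In the rest of this appendix $\mu^*$ is isotropic and $X\sim\mu^*$. We first record crude estimates.

**Lemma A.2.** *We have $|y|^2\lesssim\bar D(y)\lesssim d\max\{|y|^2,|y|^q\}$ and $\mathbb EG(X)\lesssim d^{2+q/2}$. For $s\ge0$,*
$$\mathbb P\big(G(X)>C(\mathbb EG(X)+s)\big)\le e^{-s}.$$
*In particular, $\|G(X)\|_{2q}\lesssim1+\mathbb EG(X)$.*

*Proof.* The lower bound on $\bar D$ follows from (3) and (CR). Let $X'$ be an independent copy of $X$. Integration by parts gives
$$\mathbb ED(X,X'-X)=\mathbb E[\nabla V(X)\cdot X]=d. \tag{6}$$
By Jensen's inequality $\mathbb ED(X,-X)\le d$, so (3) yields $\mathbb E\bar D(X')\lesssim d$.

The compact convex set $\{\mathbb E[f(X')X']:|f|\le1\}$ has support function $u\mapsto\mathbb E|u\cdot X'|$. This is at least $|u|/4$, because a log-concave density on $\mathbb R$ with variance one is bounded by one. So the set contains the ball of radius $\frac14$. By Jensen's inequality and (2), $\bar D\lesssim d$ on this ball, and (2) extends the bound to all $y$.

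Since $G(x)\le\sum_{i,\pm}D(x,\pm\sqrt d\,\mathsf e_i)$ for the coordinate vectors $\mathsf e_i$, the bound on $\mathbb EG(X)$ follows. Lastly, apply (T) to $\nu=\mu^*(\cdot\,|\,G>u)$. By (5), $u\lesssim\mathbb EG(X)-\log\mu^*(G>u)$. ∎

**Lemma A.3.** *Let $Y$ be an observation of $X$ of precision $t\ge0$, and let $U$ be a random vector. There is $X^\circ$, whose conditional law given $(Y,U)$ is $\mu_Y$, such that*
$$\mathbb E\Big[D(X^\circ,X-X^\circ)+\tfrac t2|X-X^\circ|^2\Big]\le I(X;U|Y).$$
*Consequently, for $U$ with values in $\mathbb R^d$,*
$$\mathbb ED(X,U)\lesssim\mathbb E\bar D_Y(U)+I(X;U|Y),\qquad\mathbb E\bar D_Y(U)\lesssim\mathbb ED(X,U)+I(X;U|Y).$$

*Proof.* Apply (T) to $\rho=\mu_Y$ and $\nu=\mathrm{Law}(X|Y,U)$, and average. Then use (4) and the identity $\mathbb ED(X^\circ,U)=\mathbb E\bar D_Y(U)$. ∎

We call a random vector $r$ an *$n$-estimate* if it has the law of $\mathbb E[\xi|U]$, where $\xi$ is a standard Gaussian vector in $\mathbb R^d$ and $I(\xi;U)\le n$. By data processing one may take $U=r$. The relative entropy of a law with respect to $\mathcal N(0,\mathsf{Id})$ is at least half its squared mean, so $\mathbb E|r|^2\le2n$. Define
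$$\Psi(n):=\sup\mathbb ED(X,r),$$
where the supremum runs over all $n$-estimates $r$ and *all couplings* of $r$ with $X\sim\mu^*$.

**Lemma A.4.** *Let $Y$ be an observation of $X$, let $\mathbb E|\theta-w|^2\le2n$, and let $a\ge1$. Then the two comparison inequalities of Proposition 5.1 hold with*
$$\mathcal R=I(X;w|Y)+a^2n+a^{-2}\Psi(a^2n).$$

*Proof.* Let $\xi$ be an independent standard Gaussian vector and put $Q:=a\theta+\xi$. Then
$$J:=I(\theta;Q|Y,w)\le\mathbb E\operatorname{KL}\big(\mathcal N(a\theta,\mathsf{Id})\,|\,\mathcal N(aw,\mathsf{Id})\big)\le a^2n .$$
Draw $\theta'$ from the conditional law of $\theta$ given $(Y,w,Q)$, conditionally independently of everything else. The law of $(Y,w,Q,\theta,\theta')$ is symmetric in its last two entries. In particular $\mathbb E\bar D_Y(\theta')=\mathbb E\bar D_Y(\theta)$. By data processing,
$$I(X;\theta'|Y)\le I(X;w|Y)+I(X;Q|Y,w)\le I(X;w|Y)+J. \tag{7}$$

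Put $U:=(Y,w,\theta,\theta')$. Since $\xi$ is independent of $(Y,w,\theta)$,
$$I(\xi;U)=I(Q;\theta'|Y,w,\theta)\le I\big((Q,\theta);\theta'|Y,w\big)=I(Q;\theta'|Y,w)=J .$$
By symmetry, $\xi':=Q-a\theta'$ is also standard Gaussian and $I(\xi';U)\le J$. The difference $\xi'-\xi=a(\theta-\theta')$ is a function of $U$, so
$$a(\theta-\theta')=\mathbb E[\xi'|U]-\mathbb E[\xi|U].$$
The right-hand side is a difference of two $a^2n$-estimates. Hence (2) and (3) give
$$\mathbb ED(X,\theta-\theta')\lesssim a^{-2}\Psi(a^2n). \tag{8}$$
To conclude, apply Lemma A.3 to $\theta'$ with the bound (7), and pass between $\theta'$ and $\theta$ using (3) and (8). ∎

The last lemma extracts a Gaussian vector from the strongly log-concave measure $\mu_Y$.

**Lemma A.5.** *Let $N\ge d+15$ and $t=c/\log^2N$ with $c$ small. One can construct $X\sim\mu^*$, an observation $Y$ of precision $t$, and a standard Gaussian vector $\xi$ independent of $Y$, such that*
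$$\mathbb E[X|Y,\xi]-\mathbb E[X|Y]=\tfrac{\sqrt t}2(\xi-\zeta),\qquad\|\zeta\|_{2q}\lesssim N^{-q-3}.$$
*Moreover, $\mathbb P(\operatorname{Cov}(\mu_Y)\preceq2\,\mathsf{Id})\ge0.99$.*

*Proof.* Let $y_s:=sX+\beta_s$ with an independent Brownian motion $\beta$, and put $Y:=y_t/t$. The law of $X$ given $(y_u)_{u\le s}$ is log-concave and equals $\mu_Y$ at $s=t$. Its mean $b_s$ and covariance $\Gamma_s$ satisfy the stochastic localization equations (see Bizeul and Klartag 2025, Section 2)
$$\mathrm db_s=\Gamma_s\,\mathrm dB_s,\qquad\mathrm d\Gamma_s=\mathrm dM_s-\Gamma_s^2\,\mathrm ds,\qquad\mathrm dM_s=\sum_iT_i\,\mathrm dB^i_s .$$
Here $B$ is the innovation Brownian motion, and the matrices $T_i$ are the slices of the third central moment tensor of the conditional law.

Let $\sigma$ be the first time at which $\|\Gamma_s-\mathsf{Id}\|=\frac12$. For a unit vector $v$ put $T_v:=\sum_iv_iT_i$. Before $\sigma$, the Cauchy–Schwarz inequality and (P) for the conditional law give, with $z=X-b_s$,
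$$\|T_v\|_{\rm HS}^2=\mathbb E_s[(v\cdot z)\,z^\top T_vz]\lesssim\sqrt{\log N}\,\|T_v\|_{\rm HS}.$$
Thus $\sum_iT_i^2\preceq\ell\,\mathsf{Id}$ with $\ell=C\log N$. By Itô's formula, $e^{-\lambda^2\ell s/2}\operatorname{tr}e^{\lambda M_{s\wedge\sigma}}$ is a supermartingale for every real $\lambda$. Up to time $2t\wedge\sigma$, the drift of $\Gamma$ contributes at most $\frac14$ in norm. Hence
$$\mathbb P(\sigma\le2t)\le\mathbb P\Big(\sup_{s\le2t}\|M_{s\wedge\sigma}\|\ge\tfrac14\Big)\le2d\,e^{-1/(64\ell t)} .$$
For small $c$ this is below any prescribed power of $1/N$, which proves the last claim.

Let $B'$ be another independent Brownian motion, and work in the filtration generated by $y$ and $B'$. Put $F_s:=\frac12\mathbf 1_{s<\sigma}\Gamma_s^{-1}\preceq\mathsf{Id}$. Then
$$\mathrm d\tilde B:=F\,\mathrm dB+(\mathsf{Id}-F^2)^{1/2}\,\mathrm dB'$$
defines a Brownian motion. So $\xi:=(\tilde B_{2t}-\tilde B_t)/\sqrt t$ is standard Gaussian and independent of $Y$.

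The square-integrable martingale $b_s-b_t-\frac12\int_t^s\mathbf 1_{u<\sigma}\,\mathrm d\tilde B_u$, for $s\ge t$, has zero covariation with $\tilde B$. Every bounded product $f(Y)g(\xi)$ is a function of $Y$ plus a stochastic integral against $\tilde B$ over $[t,2t]$. Therefore the value of this martingale at $2t$ has zero conditional mean given $(Y,\xi)$. Since $\mathbb E[X|Y,\xi]=\mathbb E[b_{2t}|Y,\xi]$, the claimed identity holds with
$$\zeta=t^{-1/2}\,\mathbb E\Big[\int_t^{2t}\mathbf 1_{u\ge\sigma}\,\mathrm d\tilde B_u\,\Big|\,Y,\xi\Big].$$
The Burkholder–Davis–Gundy inequality gives $\|\zeta\|_{2q}\lesssim\sqrt d\,\mathbb P(\sigma\le2t)^{1/(2q)}\lesssim N^{-q-3}$. ∎

## B Proofs of main results of the paper

### Proof of Proposition 5.1

Write $K=K(N)$, take $t$ from Lemma A.5, and put $R:=K/t$. We show that
$$\Psi(n)\le K^Cn\qquad\text{for all }n\ge N^{-2}. \tag{9}$$

**Step 1: a bound independent of $n$.** Let $r$ be an $n$-estimate coupled with $X$, and let $X'\sim\mu^*$ be independent of $(X,r)$. By (4), (6), Jensen's inequality and Lemma A.2,
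$$\mathbb ED(X,r)\lesssim\mathbb ED(X',r)+\mathbb ED(X',X-X')\le\mathbb E\bar D(\xi)+d\lesssim d^{1+q/2}.$$
Hence $\Psi(n)\lesssim N^{1+q/2}$ for all $n$.

**Step 2: the averaged cost of an estimate.** Fix $n\ge N^{-2}$ and the law of an $n$-estimate. On the space of Lemma A.5, draw $r$ with this law, conditionally independently of $(X,Y)$ given $\xi$, so that $\mathbb E[\xi|r]=r$ and $I(\xi;r)\le n$. Then $(\xi,r)$ is independent of $Y$, and $I(X;r|Y)\le n$.

Lemma A.3 with $U=r$ gives $X^\circ$ and $\theta:=X-X^\circ$ such that
$$\mathbb ED(X^\circ,\theta)\le n,\qquad\mathbb E|\theta|^2\le2n/t,\qquad\mathbb E[\theta|Y,r]=\tfrac{\sqrt t}2(r-\zeta'),$$
where $\zeta':=\mathbb E[\zeta|Y,r]$. By (2), (3) and Jensen's inequality,
$$\mathbb E\bar D(r)=\mathbb E\bar D_Y(r)\lesssim t^{-q/2}\,\mathbb E\bar D_Y(\theta)+\mathbb ED(X^\circ,\zeta').$$
By (5), the Cauchy–Schwarz inequality and Lemma A.2, the last term is $\lesssim N^{2+q/2}N^{-2q-6}\le n$.

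Now $Y$ is also an observation of $X^\circ$. Apply Lemma A.4 to $X^\circ$, with $w=0$, with $n/t$ in place of $n$, and with $a^2=Rt$. This bounds $\mathbb E\bar D_Y(\theta)$ and gives
$$\mathbb E\bar D(r)\lesssim t^{-q/2}\Big(Rn+\frac{\Psi(Rn)}{Rt}\Big). \tag{10}$$

**Step 3: the recursion.** For any coupling of $r$ with $X$, Lemma A.4 with constant $Y$, $\theta=r$, $w=0$ and $a^2=R$ gives
$$\mathbb ED(X,r)\lesssim\mathbb E\bar D(r)+Rn+\Psi(Rn)/R .$$
Together with (10), this shows that $\psi(n):=\Psi(n)/n$ satisfies
$$\psi(n)\le(\log N)^C\big(R+\psi(Rn)\big),\qquad n\ge N^{-2}.$$
Iterate this $j$ times, where
$$j:=\Big\lceil\big(3+\tfrac q2\big)\frac{\log N}{\log K}\Big\rceil\lesssim\sqrt{\frac{\log N}{\log\log N}} .$$
Then $R^jn\ge N^{1+q/2}$, so $\psi(R^jn)\lesssim1$ by Step 1. Therefore $\psi(n)\lesssim jR(\log N)^{Cj}\le K^C$, which is (9).

The two comparison inequalities follow from (9) and Lemma A.4 with $a=1$ and $n=\mathbb E|\theta-w|^2+N^{-2}$. For a unit vector $v$, the vector $\sqrt{2/\pi}\,\operatorname{sign}(\xi\cdot v)\,v$ is a $1$-estimate. Taking it independent of $X$ gives $\bar D(v)\lesssim\Psi(1)\le K^C$. ∎

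### Proof of Theorem 5.2(iii)

Assume that $\mu^*$ is isotropic. Take $N=d+15$ and $t\le\frac14$ as in Lemma A.5. Let $e^{-\Phi}$ be the density of an observation of precision $t$. By Prékopa's theorem, $\Phi$ is convex.

**Step 1: moving the observation.** Up to an additive constant,
$$\Phi(y)=\tfrac t2|y|^2-\log\int e^{ty\cdot x-t|x|^2/2}\mu^*(\mathrm dx).$$
Writing $m_y$ for the mean of $\mu_y$, we obtain
$$D_\Phi(y,v)=\tfrac t2|v|^2-tv\cdot(m_{y+v}-m_y)+\operatorname{KL}(\mu_{y+v}|\mu_y).$$
Couple $X\sim\mu_y$ and $X+\theta\sim\mu_{y+v}$ by (T). Since $\mathbb E\theta=m_{y+v}-m_y$, completing the square gives
$$\mathbb E\Big[D(X,\theta)+\tfrac t2|\theta-v|^2\Big]\le D_\Phi(y,v). \tag{11}$$

**Step 2: a coupling.** Let $n:=\operatorname{KL}(\nu|\mu^*)<\infty$. Put $\nu':=\nu*\mathcal N(0,t^{-1}\mathsf{Id})$, and let $\nu_y\propto e^{-t|x-y|^2/2}\nu(\mathrm dx)$. The chain rule gives
$$n=\operatorname{KL}(\nu'|e^{-\Phi})+\int\operatorname{KL}(\nu_y|\mu_y)\,\nu'(\mathrm dy).$$
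We make three successive choices.

1. By (T), couple $Y\sim e^{-\Phi}$ and $Y+w\sim\nu'$ so that $\mathbb ED_\Phi(Y,w)\le n$.
2. Given $(Y,w)$, couple $X\sim\mu_Y$ and $X+\theta\sim\mu_{Y+w}$ as in (11).
3. Given $(Y,w)$, use (T) to couple $X+\theta$ with $X'\sim\nu_{Y+w}$. Then $\mathbb E|X+\theta-X'|^2\le2n/t$.

Now $X\sim\mu^*$ and $X'\sim\nu$. Also $Y$ is an observation of $X$, and $I(X;w|Y)=0$. By (11) and Proposition 5.1,
$$\mathbb E\bar D_Y(\theta)\le K_d^C(n+1).$$
With probability at least $0.99$ we have $\operatorname{Cov}(\mu_Y)\preceq2\,\mathsf{Id}$. On this event (CR) gives $\int\nabla^2V\,\mathrm d\mu_Y\succeq(\frac12-t)\mathsf{Id}$, and so $|\theta|^2\lesssim\bar D_Y(\theta)$ by (3). Markov's inequality yields
$$\mathbb P\big(|X-X'|^2\le K_d^C(n+1)\big)\ge\tfrac34 .$$

**Step 3: concentration.** Let $\mu^*(S)\ge\frac12$, and suppose that $S':=\{\operatorname{dist}(\cdot,S)\ge s\}$ has positive measure. Use Step 2 with $\nu=\mu^*(\cdot\,|\,S')$, so that $n=-\log\mu^*(S')\ge\log2$. The event in Step 2 meets $\{X\in S\}$ with positive probability. Hence $s^2\le K_d^C(n+1)\le3K_d^Cn$. This is the hypothesis of (M) with $\alpha=3K_d^C$. ∎

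### Proof of Theorem 5.3

Take $N=\tau^{-2}+15$, so that $N\ge d+15$ and $N^{-2}\le d\tau^2\le1$. Since $|y|^2/\kappa\le y^\top\Sigma^{-1}y\le|y|^2$, Proposition 5.1 remains valid in the present coordinates. We use it with constant $Y$. For the same reason $\|G(X)\|_{2q}\le\Lambda^C$ and $|y|^2\lesssim\kappa\bar D(y)$, and the logarithmic Sobolev constant of $\mu^*$ is at most $\Lambda^C$.

Let $\bar X$ be the stationary solution of (1), with $\bar X_0$ optimally coupled to $X_0$ and with $Z_{k+1}=\sqrt2(B_{(k+1)\tau}-B_{k\tau})$.

For convex $V$, the solution of (1) started at $x$ has relative entropy at most $\frac12W_2^2(\delta_x,\mu^*)$ at time one (Ambrosio, Gigli and Savaré 2008, Chapter 11). Averaging over $x\sim\mu^*$ gives $I(\bar X_0;\bar X_1)\le\kappa d$. By the logarithmic Sobolev inequality this quantity then decays exponentially in time. So there is an integer $M$ such that $T:=M\tau$ satisfies
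$$1\le T\le\Lambda^C,\qquad I(\bar X_0;\bar X_T)\le d\tau^2. \tag{12}$$
We analyze a block of $3M$ iterations, numbered from zero.

**Step 1: accumulated local errors.** Put
$$P_k:=\operatorname{prox}_V^\tau(X_k),\qquad e_k:=P_k-\bar X_{k\tau},\qquad\phi_k:=D(\bar X_{k\tau},\cdot),$$
$$S_k:=\sum_{j<k}\Big(\Theta_j+\int_{j\tau}^{(j+1)\tau}\big(\nabla V(\bar X_s)-\nabla V(\bar X_{(j+1)\tau})\big)\,\mathrm ds\Big).$$

By reversibility, $\hat X_s:=\bar X_{3T-s}$ solves (1) for another Brownian motion $\hat B$. Subtracting the Itô formulas for the two processes gives the Lyons–Zheng identity
$$\sqrt2\,\big(g(\bar X_b)-g(\bar X_a)\big)=\int_a^b\nabla g(\bar X_s)\,\mathrm dB_s-\int_{3T-b}^{3T-a}\nabla g(\hat X_s)\,\mathrm d\hat B_s .$$
It extends by density from test functions to $H^1(\mu^*)$, and hence to $g=\nabla V$.

By the stochastic Fubini theorem, $S_k-\sum_{j<k}\Theta_j$ is therefore a sum of two stochastic integrals of $\nabla^2V$ with deterministic weights bounded by $\tau$. The Burkholder–Davis–Gundy inequality in Euclidean space has dimension-free constants, so for $k\le3M$,
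$$\|S_k\|_{2q}\lesssim\tau\sqrt{Td}\,\|G(X)\|_{2q}+M\delta\le\Lambda^C\sqrt d\,\tau .$$
By (5) and the Cauchy–Schwarz inequality, we can fix $\eta=\Lambda^Cd\tau^2\ge d\tau^2$ such that
$$\mathbb E|S_k|^2+\mathbb E\phi_k(S_k)\le\eta,\qquad k\le3M .$$

**Step 2: dissipation.** Put $f_k:=e_k-S_k$. The relation $P_k=X_k-\tau\nabla V(P_k)$ gives $f_k=f_{k-1}-\tau\nabla\phi_k(e_k)$. By convexity of $\phi_k$, for every $z$,
$$|f_k-z|^2+2\tau\phi_k(e_k)\le|f_{k-1}-z|^2+2\tau\phi_k(z+S_k). \tag{13}$$
Taking $z=0$ shows that $\alpha_k:=\mathbb E|f_k|^2+2(3M-k)\tau\eta$ satisfies
$$\alpha_{k-1}-\alpha_k\ge2\tau\,\mathbb E\phi_k(e_k)\ge0 .$$
Let $\Delta:=\alpha_0-\alpha_{3M}\in[0,\alpha_0]$. Since $T\ge1$, there are indices $i\in[1,M]$ and $l\in(2M,3M]$ with $\mathbb E\phi_i(e_i)\le\Delta$ and $\mathbb E\phi_l(e_l)\le\Delta$. By (3),
$$\mathbb E\phi_i(f_i)+\mathbb E\phi_l(f_l)\lesssim\Delta+\eta. \tag{14}$$

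**Step 3: little dissipation implies little movement.** We have $\mathbb E|f_i|^2\le\alpha_0$ and $\eta\le\alpha_0$. Proposition 5.1 with $w=0$, together with (14), gives $\mathbb E\bar D(f_i)\le\Lambda^C\alpha_0$. Its other inequality then gives $\mathbb E\phi_k(f_i)\le\Lambda^C\alpha_0$ for every $k$.

For $\beta\in(0,1]$, sum (13) over $i<k\le l$ with $z=\beta f_i$, and use the identity
$$|f_l-\beta f_i|^2=(1-\beta)|f_l|^2+\beta|f_l-f_i|^2-\beta(1-\beta)|f_i|^2 .$$
We have $\mathbb E|f_i|^2-\mathbb E|f_l|^2\le\Delta$ and $\phi_k(\beta f_i+S_k)\lesssim\beta^2\phi_k(f_i)+\phi_k(S_k)$. It follows that
$$\beta\,\mathbb E|f_l-f_i|^2\le\Delta+\Lambda^C(\beta^2\alpha_0+\eta). \tag{15}$$

**Step 4: contraction.** The Brownian increments after time $i\tau$ are independent of $(f_i,\bar X_{i\tau})$. By data processing and (12), $I(\bar X_{l\tau};f_i)\le\eta$. Apply Proposition 5.1 with $X=\bar X_{l\tau}$, $\theta=f_l$ and $w=f_i$. With (14) and (15) it gives
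$$\mathbb E|f_l|^2\lesssim\kappa\,\mathbb E\bar D(f_l)\le\Lambda^C\Big(\frac{\Delta+\eta}\beta+\beta\alpha_0\Big).$$

On the other hand, $\alpha_0\le\alpha_l+\Delta\le\mathbb E|f_l|^2+2T\eta+\Delta$. We choose $\beta=\Lambda^{-C'}$ with $C'$ large enough to absorb the term containing $\beta\alpha_0$. This gives $\Delta\ge\Lambda^{-C}\alpha_0-\eta$, and therefore
$$\|e_{3M}\|_2\le(1-\Lambda^{-C})\|e_0\|_2+\Lambda^C\sqrt d\,\tau .$$
Within the block, $\|e_k\|_2\le\sqrt{\alpha_0}+\sqrt\eta$. Iterating over blocks, we get for all $k$
$$\|e_k\|_2\le Ce^{-k\tau/\Lambda^C}\|e_0\|_2+\Lambda^C\sqrt d\,\tau .$$

**Step 5: return to $X_k$.** Put $h:=\tau\|\nabla V(X)\|_2$. By (CR) and Theorem 5.2(ii), $h\le\Lambda^C\sqrt d\,\tau$. The proximal map is nonexpansive and sends $x+\tau\nabla V(x)$ to $x$. Hence $\|e_0\|_2\le W_2(\varrho_0,\mu^*)+h$.

Also $|X_{k+1}-(\bar X_{k\tau}+Z_{k+1})|\le|e_k|+\delta$. Finally, $W_2(\mu^**\mathcal N(0,2\tau\,\mathsf{Id}),\mu^*)\le h$, because the speed of the heat flow in $W_2$ is the square root of the Fisher information, which is nonincreasing. The triangle inequality completes the proof. ∎

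### Proof of Corollary 5.5

Let $\mu^s$ and $\Sigma_s$ be the measure and covariance associated with $V_s:=V+s|\cdot|^2/2$. All $V_s$ satisfy (D) with the same constants. We call $H$ *$\gamma$-accurate for $s$* if $\gamma^{-1}\Sigma_s^{-1}\preceq H\preceq\gamma\Sigma_s^{-1}$. We decrease $s$ gradually and update $H$ along the way.

**Step 1: initialization.** Since $0$ minimizes $V$, we have $\mathbb ED(X,-X)=V(0)-\mathbb EV(X)+d\le d$. By (6) and Jensen's inequality, also $\mathbb ED(X,\mathbb EX-X)\le d$. Hence $\bar D(\mathbb EX)\lesssim d$, and Lemma A.2 gives
$$\mathbb E[X^\top\Sigma^{-1}X]\lesssim d. \tag{16}$$
The same holds for every $\mu^s$.

Using (5) in isotropic coordinates, with $\mathbb EG(X)\le K_d^C$ and $\mathbb ED(X,-X)\le d$, we find
$$\|\nabla^2V(x)\|\lesssim\chi(K_d^C+d)(1+\chi|x|^2)^{q/2}.$$
Under $\mu^s$ we have $\mathbb E|X|^2\le d/s$, and so $\|X\|_q\lesssim\sqrt{d/s}$ by log-concavity. Thus for $s_0:=\chi dK_d^C$ with $C$ large, $\int\nabla^2V\,\mathrm d\mu^{s_0}\preceq s_0\mathsf{Id}$. By (CR) and strong convexity, $s_0\mathsf{Id}$ is $2$-accurate for $s_0$.

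**Step 2: the schedule.** Use $s_j:=s_0e^{-j/\sqrt d}$ until $s_j\le c/(\chi d)$, and then $s=0$. There are $J\lesssim\sqrt d\log(\chi d)$ phases.

Consecutive measures are within $\frac12$ in total variation. Indeed, the Poincaré inequality with constant $1/s$ gives
$$\|\partial_s\mu^s\|_{L^1}\le\tfrac12\operatorname{Var}_{\mu^s}(|X|^2)^{1/2}\le\sqrt d/s .$$
In the last phase the distance is at most $\frac{s_j}2\int|x|^2\mathrm d\mu^*$, which is at most $\frac12$ by (16).

If two log-concave laws on $\mathbb R$ are within $\frac12$ in total variation, their standard deviations differ by a factor of at most $16$. This follows from Chebyshev's inequality and the density bound used in Lemma A.2. Applying it to marginals, we see that a matrix that is $\gamma$-accurate for one phase is $256\gamma$-accurate for the next.

**Step 3: the update.** In this step, norms and $G$ refer to isotropic coordinates for $\mu^s$. Take $m=K_d^C$ independent exact samples from $\mu^s$. We claim that with probability at least $0.9$, the sample mean of $G$ is at most $K_d^C$ and the sample mean of $\nabla^2V_s$ is at least $\frac12\mathsf{Id}$.

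The first claim is Markov's inequality. For the second, Lemma A.2 and (CR) show that $\nabla^2V_s\,\mathbf 1_{\{G\le K_d^C\}}$ has mean at least $\frac34\mathsf{Id}$, and the matrix Chernoff bound (Tropp 2012) applies.

The Hessian is a polynomial of bounded degree, and its norm is at most $CG(x)$ on the unit ball around $x$. Hence
$$\|\nabla^2V_s(x+y)-\nabla^2V_s(x)\|\lesssim|y|\,G(x),\qquad|y|\le1 .$$
We may therefore replace the exact samples by independent samples of $W_2$-accuracy $K_d^{-C'}$, with $C'$ large. Their mean Hessian is $\gamma$-accurate with probability at least $0.8$, for a fixed $\gamma=K_d^C$.

Given a $256\gamma^3$-accurate matrix, Corollary 5.4 and (16) produce each such sample in $\sqrt d\,K_d^C$ iterations started at $0$. We repeat the estimate $C\log(2J)$ times and keep a result that is within a factor $\gamma^2$ of more than half of the results. Except with probability $1/(100J)$, a majority of the results are $\gamma$-accurate. In that case such a result exists and is $\gamma^3$-accurate.

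By Step 2 it is then $256\gamma^3$-accurate for the next phase, which closes the induction. Summing the costs and failure probabilities over the $J$ phases proves the corollary. ∎
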